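# Winding Numbers: the hardness of approximating the longest edge in a grid layout

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the problem of placing the $n$ vertices of a graph at distinct points of the 2-dimensional grid so that the largest distance between adjacent vertices is minimized. Vempala gave an $O(\log^{3.5} n)$ approximation. We show that, unless $NP\subseteq BPP$, some power of $\log n$ is unavoidable: for a constant $\gamma>0$, no polynomial-time algorithm achieves the factor $\gamma\sqrt{\log n/\log\log n}$. Assuming only $P\ne NP$, no deterministic polynomial-time algorithm achieves a constant factor. Both results hold for graphs of maximum degree 3, and in every fixed dimension $d\ge2$, with a $d$-th root in place of the square root. The proof encodes linear equations modulo 2 by winding numbers, and shows that folding a layout cannot erase them.

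## 1 Introduction

The speed of a chip is limited by its longest connection. If the components are the vertices of a graph, and each needs a grid point of its own, we arrive at one of the basic problems of VLSI layout:

*Given a graph $G=(V,E)$, find a one-to-one map $f:V\to\mathbf Z^d$ that minimizes $\max_{uv\in E}|f(u)-f(v)|$.*

We call $f$ a *layout* and denote the minimum by $OPT(G)$. Edges are not routed; only the distance between their endpoints matters. The dimension $d$ is fixed, so the choice of norm affects only constants. We use the maximum norm.

Vempala [18] obtained a randomized $O((\log n)^{2.5+2/d})$ approximation from spreading constraints, volume-respecting embeddings and random projection. It is natural to ask whether the logarithms belong to the method or to the problem. For $d=1$, the bandwidth problem, Dubey, Feige and Unger [8] showed that every constant factor is NP-hard. They also ruled out a factor of order $\sqrt{\log n/\log\log n}$ unless NP has quasi-polynomial algorithms. For the plane, the only lower bound we know of comes from Bhatt and Cosmadakis [1]. They proved that recognizing subgraphs of the grid is NP-complete, which excludes factors below 2 in the $L_1$ norm.

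Strong lower bounds are known for two neighbouring problems: embedding a metric in $\mathbf R^d$ with small distortion [14], and minimizing total edge length when some vertices are pinned in advance [11]. Both problems come with a source of rigidity. Ours has none. A layout may fold the graph over itself many times, and adjacent grid points may hold vertices that are far apart in the graph.

In this paper we show that the logarithms belong to the problem.

**Theorem 1** *Fix $d\ge2$. There is a constant $\gamma>0$ such that the following hold for $n$-vertex graphs of maximum degree 3.*

*(a) Unless $NP\subseteq BPP$, no polynomial-time algorithm, deterministic or randomized, finds a layout within a factor $\gamma(\log n/\log\log n)^{1/d}$ of the optimum.*

*(b) Unless $P=NP$, no deterministic polynomial-time algorithm finds a layout within a constant factor of the optimum.*

With [18], this shows that the best factor achievable in randomized polynomial time is $(\log n)^{\Theta(1)}$, provided $NP\not\subseteq BPP$. Theorem 1 follows from an unconditional reduction. A *3LIN system* is a list of linear equations over $\mathbf F_2$, each involving between one and three variables. All implied constants in this paper depend only on $d$.

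**Theorem 2** *Fix $d\ge2$. Given a 3LIN system $\Phi$ with $N\ge4$ equations and an integer $1\le k\le N$, one can construct, in time polynomial in its size, a graph $G$ of maximum degree 3 with at most $N(k\log N)^{O(k)}$ vertices such that:*

*(a) If some assignment violates $t$ equations of $\Phi$, then $OPT(G)=O((N+kt)^{1/d})$.*

*(b) From any layout of $G$ with maximum edge length $D$, one can compute in polynomial time an assignment that violates $O(D^d/k)$ equations of $\Phi$.*

The reduction has three ingredients, which we describe for $d=2$. The first is an encoding of the equations. A variable is a cycle in the graph, and its value is the parity of its winding number around a special vertex, called a *probe*. An equation is a finely triangulated surface, called a *sheet*, whose boundary consists of the cycles of its variables. If the equation is violated, the sheet must pass over the probe. The sheets are non-orientable, and this lets every satisfied sheet avoid the probe.

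The second ingredient prevents all winding numbers from being zero. We repeat the encoding in every cell of a coarse grid, and tie a probe loosely to each cell. A layout with short edges can fold this grid only a limited number of times. We prove that some cell must then wind around some probe. A coarse grid of polylogarithmic size is enough.

The third ingredient is recursion. Each probe is replaced by a smaller copy of the whole construction, to depth $k$. The satisfied sheets of different levels can stay out of each other's way. The violated sheets of all $k$ levels pile up over a single point, and only $O(D^2)$ sheets fit there. One level changes the scale by only a polylogarithmic factor, so polynomial size allows $\log N/\log\log N$ levels.

Several of these ideas have a history. Piling up load across scales underlies the bandwidth lower bounds of Chvátalová [5] and of Chung and Seymour [4], and the hardness proof in [8]. Chen and Freedman [3] encoded linear systems modulo 2 in the homology of a complex. Brady, Guth and Manin [2] proved hardness for the least Lipschitz constant of a map that is required to have nonzero degree. The induction in our Lemma 3 follows the filling scheme in Gromov's proof of the topological overlap theorem [10] (see also [7]). The contribution here is twofold: (1) a proof that short edges and distinct grid points alone force an odd winding number around a prescribed set of vertices, with polynomial bounds, and (2) a recursion that turns this into a growing approximation gap.

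Section 2 prepares the equations, and Section 3 contains the topology. The graph is defined in Section 4 and analyzed in Section 5. Section 6 lists what remains open.

## 2 The Equations

We use the following two results.

**Theorem 3** *(a) (Håstad [13]) For every constant $\epsilon>0$, it is NP-hard to distinguish 3LIN systems in which all but an $\epsilon$ fraction of the equations can be satisfied from those in which every assignment satisfies less than $2/3$ of them.*

*(b) (Harsha, Khot, Lee and Thiruvenkatachari [12]) Unless $NP\subseteq BPP$, no randomized polynomial-time algorithm, given a 3LIN system of $N$ equations of which all but $N/\log N$ can be satisfied, finds an assignment satisfying $2/3$ of them.*

Both papers prove more. In particular, [12] allows any fixed power of the logarithm, and measures size by the number of variables, which is polynomially related to $N$.

We need a homogeneous system in which each variable occurs a bounded number of times. The constant 1 will be represented by $N$ special variables, called *anchors*.

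**Lemma 1** *From $\Phi$ one can construct in polynomial time a homogeneous system $\Psi$ over $\mathbf F_2$, with $N$ anchors, such that:*

1. *$\Psi$ has $O(N)$ variables and equations. Each equation has between one and four variables, and each variable occurs in $O(1)$ equations.*
2. *$\Psi$ contains the equation $a+a'=0$ for every edge $aa'$ of a connected graph of diameter $O(\log N)$ on the anchors.*
3. *If an assignment violates $t$ equations of $\Phi$, then an assignment with all anchors equal to 1 violates $t$ equations of $\Psi$.*
4. *Suppose we are given a list of assignments to $\Psi$ such that every anchor is 1 in at least one of them. If $t$ equations are violated by some member of the list, we can find in polynomial time an assignment violating at most $t$ equations of $\Phi$.*

**Proof.** We use expander replacement [16]. On any number of vertices one can construct a bounded-degree multigraph in which every set $X$ of at most half the vertices has at least $|X|$ outgoing edges (see [6]). Such a graph has logarithmic diameter.

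Give every equation of $\Phi$ private copies of its variables and a private anchor. If its right-hand side is 1, replace this 1 by the anchor. The copies of one variable form a *cloud*, and the anchors form one more cloud. Add equality constraints along the edges of an expander on each cloud. Properties 1–3 are immediate.

For property 4, take the sum of a uniformly random sublist. Each anchor is 1 in the sum with probability $1/2$. By conditional expectations we can find a sum in which at least half the anchors are 1. Since $\Psi$ is homogeneous, this sum violates at most $t$ equations.

Now reset each cloud to its majority value, choosing 1 for the anchors. Each changed variable affects at most one of the equations that came from $\Phi$. By expansion, the number of changed variables is at most the number of violated equality constraints. Hence the resulting assignment to $\Phi$ violates at most $t$ equations. □

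## 3 Winding numbers

Chains and cochains have coefficients in $\mathbf F_2$. A finite set of points in $\mathbf R^d$ is *generic* if all their coordinates are algebraically independent. A $j$-simplex is a set of $j+1$ of these points, which we also identify with its convex hull. A $j$-chain is a formal sum of $j$-simplices.

Let $X,Y$ be chains on disjoint subsets of a generic set. If their dimensions add up to $d$, let $X\cdot Y$ be the parity of the number of intersecting pairs of simplices, one from each chain. If their dimensions add up to $d+1$, we have the standard identity

$$\partial X\cdot Y=X\cdot\partial Y.\tag{1}$$

It expresses the fact that a segment has two ends. For a point $q$ it reads $q\cdot\partial Y=0$.

The *winding number* of a $(d-1)$-cycle $Z$ around another point $q$ is $w(Z,q)=q\cdot X$, where $X$ is any $d$-chain with $\partial X=Z$ that does not use $q$. Two choices of $X$ differ by a boundary, so by (1) the choice does not matter. In particular, $X$ can be the cone over $Z$ from one of its vertices.

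Let $Q$ be the cube $[0,M]^d$, divided into unit cubes. We call the unit cubes *cells*, their faces of all dimensions *faces*, and their vertices *corners*. Our first lemma says that a small cocycle has a primitive nearby.

**Lemma 2** *Let $\alpha$ be an $i$-cocycle of $Q$, with $0\le i\le d-1$, supported on at most $s<M$ faces. Then $\alpha=\delta\beta$, where every corner of a face in the support of $\beta$ is within distance $s+1$ of a corner of a face in the support of $\alpha$. For $i=0$ this means that $\alpha=0$.*

**Proof.** Link two faces of the support if they lie in a common cell. The restriction of $\alpha$ to a connected class is again a cocycle, so we may assume there is one class. It extends over a length at most $s$ in each coordinate.

Enlarge its range in coordinate $j$ by 1 at both ends, omit the endpoints, and intersect with $[0,M]$. This gives an interval $U_j$, which is open or half-open because $s<M$. The cochains supported on faces whose relative interiors lie in $\prod_jU_j$ form a subcomplex containing $\alpha$. It is the tensor product of the corresponding complexes of the $U_j$.

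The complex of an open interval has cohomology only in degree 1, and that of a half-open interval has none. By the Künneth formula, the product has no cohomology below degree $d$. So $\alpha$ has a primitive in this subcomplex. □

Let $T$ be the union of the faces of $Q$ of dimension at most $d-1$, with a triangulation that refines these faces. Suppose $f_1,\dots,f_N$ map the vertices of this triangulation to $\mathbf R^d$. For a face $\tau$ of $T$, let $F_a(\tau)$ be the sum of the images under $f_a$ of the top-dimensional simplices of $\tau$. Then $F_a(\partial c)$ is a $(d-1)$-cycle for each cell $c$.

Suppose also that each cell $c$ has a *probe* $q_c\in\mathbf R^d$, and that the probes and all the images of vertices are distinct and generic. The next lemma is the heart of the paper.

**Lemma 3** *There is an integer $C_0=C_0(d)$ with the following property. Let $r>0$, $m\ge2$ and $M\ge m^{C_0}$. Assume that*

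1. *for each cell $c$, the probe $q_c$ and the images of the vertices of $\partial c$ under all the $f_a$ form a set of diameter at most $r$;*
2. *every axis-parallel cube of side $r$ contains $f_1(v)$ for at most $m$ corners $v$.*

*Then there is a probe $q$ such that, for every $a$, some cell $c$ has $w(F_a(\partial c),q)=1$.*

**Proof.** Suppose not. Then each probe $q$ has an index $a(q)$ with $w(F_{a(q)}(\partial c),q)=0$ for all $c$. We will surround the point $f_1(0)$ by a large triangulated cube, and show that it is covered both an odd and an even number of times.

For a cell $c$, let $F_a(c)$ be a cone over $F_a(\partial c)$ from one of its vertices. Each $F_a$ is now a chain map defined on all of $Q$.

*Local cochains.* Let $\sigma\subset\mathbf R^d$ have diameter at most $16r$, and let $\rho\ge1$. A cochain of $Q$ is *$\rho$-local to $\sigma$* if $f_1(v)$ is within $\rho r$ of $\sigma$ for every corner $v$ of every face in its support. By assumption 2, its support then has at most $C_1m\rho^d$ faces, for a constant $C_1$. Define

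$$\rho_0=1,\qquad s_j=\lceil C_1m\rho_{j-1}^d\rceil,\qquad \rho_j=\rho_{j-1}+s_j+1\qquad(1\le j\le d).$$

These numbers are $m^{O(1)}$, so we can choose $C_0$ to guarantee $M>s_d$.

*The surrounding cube.* Take the cube with center $f_1(0)$ and side $20r(\rho_d+1)$. Divide it into cubes of side $10r$, and triangulate it without adding vertices. Now move each vertex $p$. If $p$ is within $2r$ of $f_1(v)$ for some corner $v$, move it to the probe of a cell containing $v$. Otherwise move it by less than $r/2$ to a new generic point.

No vertex moves by more than $3r$. So the vertices stay distinct, and every moved simplex has diameter at most $16r$. Let $B$ be the sum of the moved $d$-simplices. While the vertices travel along straight lines, the boundary of the cube stays more than $\rho_dr$ away from $f_1(0)$. Its winding number around this point is therefore unchanged, and

$$B\cdot f_1(0)=1.\tag{2}$$

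*Intersection cochains.* For a moved $j$-simplex $\sigma$, define a $(d-j)$-cochain of $Q$ by $\alpha_\sigma(\tau)=\sigma\cdot F_1(\tau)$. By assumption 1, it is 1-local to $\sigma$. We extend subscripts linearly to chains. By (1),

$$\delta\alpha_\sigma=\alpha_{\partial\sigma}\qquad(j\ge1).$$

By induction on $j$, we construct a $(d-j-1)$-cochain $\beta_\sigma$ that is $\rho_j$-local to $\sigma$ and satisfies

$$\delta\beta_\sigma=\alpha_\sigma+\beta_{\partial\sigma}.\tag{3}$$

Let $j=0$, so that the last term is absent. If $\sigma$ is a new point, it is more than $r$ away from $f_1(v)$ for every corner $v$. Then $\alpha_\sigma=0$, and we take $\beta_\sigma=0$.

Otherwise $\sigma$ is a probe $q$. Put $a=a(q)$. Assign to each face $\tau$ the full abstract simplex on the images, under $f_1$ and $f_a$, of the vertices lying in $\tau$. This is an acyclic carrier for both $F_1$ and $F_a$. Two augmentation-preserving chain maps with a common acyclic carrier are chain homotopic within that carrier [15, §13]. So there are chains $H(\tau)$, each in the simplex assigned to $\tau$, with

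$$F_1(c)+F_a(c)=\partial H(c)+H(\partial c)$$

for every cell $c$. Set $\beta_q(\tau)=q\cdot H(\tau)$ on $(d-1)$-faces. By assumption 1, this cochain is 1-local to $q$. We have $q\cdot F_a(c)=0$ by the choice of $a$, and $q\cdot\partial H(c)=0$ by (1). Hence $\delta\beta_q=\alpha_q$.

Now let $j\ge1$. The right side of (3) is $\rho_{j-1}$-local to $\sigma$, so it is supported on at most $s_j$ faces. It is a cocycle, because

$$\delta(\alpha_\sigma+\beta_{\partial\sigma})=\alpha_{\partial\sigma}+\alpha_{\partial\sigma}+\beta_{\partial\partial\sigma}=0.$$

Lemma 2 gives a primitive $\beta_\sigma$. Corners at distance 1 lie in a common cell, so their images under $f_1$ are within $r$. It follows that $\beta_\sigma$ is $\rho_j$-local to $\sigma$. This completes the induction.

For $j=d$ we have $\beta_\sigma=0$, so (3) says $\alpha_\sigma=\beta_{\partial\sigma}$. Summing over the $d$-simplices gives $\alpha_B=\beta_{\partial B}$. Evaluate both sides at the corner 0. The left side is 1, by (2). The right side is 0, because every simplex of $\partial B$ is more than $\rho_dr$ away from $f_1(0)$. This is a contradiction. □

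Next we construct the sheets. The *standard triangulation* of $Q$ has as simplices the sets of corners of a cell that are totally ordered coordinatewise. Let $S$ be the boundary of $[0,1]^d$ with this triangulation, and let $z=(\frac12,\dots,\frac12)$. The two values of a variable will correspond to two maps of $S$:

$$\phi_1(p)=p,\qquad\phi_0(p)=p/4.$$

The first surrounds $z$ and the second does not.

**Lemma 4** *There is a constant $0<\eta<1/4$, and for each $u\in\{1,2,3,4\}$ a compact connected triangulated $d$-manifold $Y_u$ whose boundary consists of $u$ disjoint copies of $S$, with the following property. For each $x\in\mathbf F_2^u$ there is a map $g_x:Y_u\to[0,1]^d$ such that:*

1. *$g_x$ equals $\phi_{x_i}$ on the $i$-th boundary sphere;*
2. *$g_x$ is affine and one-to-one on each simplex of some subdivision of $Y_u$;*
3. *if $\sum_ix_i=0$, the image of $g_x$ has distance more than $\eta$ from $z$.*

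**Proof.** Remove $u$ small open cubes with disjoint closures from the non-orientable manifold $\mathbf{RP}^2\times(S^1)^{d-2}$. Triangulate the rest so that each boundary sphere is a subdivision of $S$. To each boundary sphere attach a collar $S\times[0,1]$ whose free end is $S$ itself. Triangulate the prisms of the collar in order of dimension, by coning from interior points. The result is $Y_u$.

The boundary map in property 1 always extends continuously into the convex set $[0,1]^d$. We claim that if $\sum_ix_i=0$, it extends into $[0,1]^d\setminus\{z\}$. This space is homotopy equivalent to $S^{d-1}$, and $\phi_1,\phi_0$ have degrees $\pm1$ and 0. By Hopf's extension theorem [17, §8.1], the only obstruction to extending a map $\partial Y_u\to S^{d-1}$ is the coboundary, in $H^d(Y_u,\partial Y_u;\mathbf Z)$, of the pulled-back fundamental class. For a connected non-orientable manifold this group is $\mathbf Z/2$, and the obstruction is the sum of the degrees modulo 2. This proves the claim.

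Now take a fine iterated barycentric subdivision. Each of its simplices meets $\partial Y_u$ in a single face or not at all. Keep the images of the boundary vertices, move the other images slightly to generic points inside the cube, and extend linearly. This gives properties 1 and 2. If the subdivision is fine enough, a map that avoided $z$ still does. There are finitely many maps, each with compact image, so one $\eta$ works for all. □

These objects depend only on $d$, and we fix them from now on.

## 4 The Reduction

Let $K$ be a simplicial complex with ordered vertices. Its *edgewise subdivision* $K^{(\ell)}$ [9] is a triangulation whose vertices are the points with barycentric coordinates in $\frac1\ell\mathbf Z$. Along any of its edges, each barycentric coordinate changes by at most $1/\ell$. The subdivision of a simplex depends only on the order of that simplex's own vertices.

Give $T$ the standard triangulation. Order the vertices of $T$ and $S$ lexicographically, and order those of $Y_u$ so that the order is lexicographic on each boundary sphere. Then all copies of $S$ are subdivided in the same way.

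The input is the system $\Psi$ of Lemma 1, with anchors numbered $1,\dots,N$, and the integer $k$. Set

$$m=\lceil C_2k\log^dN\rceil,\qquad M=m^{C_0},\qquad \ell_j=(\lceil3/\eta\rceil M)^j,$$

where the constant $C_2\ge2$ is chosen in Lemma 6. The graph $G_0$ is a single vertex, called a *probe*, which is also its *root*. For $j=1,\dots,k$, the graph $G_j$ consists of the vertices and edges of the following objects.

1. For each anchor $a$, take a copy $T_a$ of $T^{(\ell_j)}$, called a *frame*. The root of $G_j$ is the corner 0 of $T_1$.
2. For each cell $c$ and each variable $y$, take a *sphere* $S_{c,y}$. If $y$ is an anchor, this is the boundary of $c$ in the frame $T_y$. Otherwise it is a new copy of $S^{(\ell_j)}$.
3. For each cell $c$ and each equation $e$, with $u$ variables, take a copy $Y_{c,e}$ of $Y_u^{(\ell_j)}$, called a *sheet*. Identify its boundary spheres with the spheres $S_{c,y}$ of the variables $y$ of $e$.
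4. For each cell $c$, take a new copy of $G_{j-1}$, called the *child* in $c$. Join its root to the lowest corner of $c$ in $T_1$ by a path of $\ell_j$ edges.

A vertex of a frame lies in at most $2^d$ cells, and a variable occurs in $O(1)$ equations. So every vertex of $G_k$ belongs to $O(1)$ sheets and has degree $O(1)$. The number $n_j$ of vertices of $G_j$ satisfies $n_j\le M^d(n_{j-1}+O(N\ell_j^d))$. Hence

$$N\le n_k\le NM^{O(k)}=N(k\log N)^{O(k)}.$$

To obtain $G$, replace each vertex of $G_k$ by a path with one vertex for each incident edge. The maximum degree of $G$ is at most 3.

## 5 The Approximation Gap

We prove the two parts of Theorem 2 in turn, and then deduce Theorem 1.

### 5.1 From an assignment to a layout

The *load* of a map from a set of vertices to $\mathbf R^d$ is the largest number of vertices sent into one axis-parallel unit cube.

**Lemma 5** *If an assignment violates $t$ equations of $\Phi$, then $G_k$ has a map into $[0,M\ell_k]^d$ with edges of length $O(1)$ and load $O(N+kt)$.*

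**Proof.** Let $x$ be the assignment to $\Psi$ from property 3 of Lemma 1. We map $G_j$ into $[0,M\ell_j]^d$ by induction, with its root at the origin.

Map every frame by $p\mapsto\ell_jp$. Let $c$ be a cell with lowest corner $o$. Map $S_{c,y}$ by $\ell_j(o+\phi_{x(y)})$. This agrees with the map on the frames, because all anchors are 1. Map $Y_{c,e}$ by $\ell_j(o+g)$, where $g$ is the map of Lemma 4 for the values of the variables of $e$. Translate the map of the child so that its root lies at the center $\ell_j(o+z)$. Space the connecting path evenly along a straight segment.

Only finitely many piecewise affine maps are involved, and each is one-to-one on each of its finitely many pieces. So all edges have length $O(1)$, and each frame, sphere, sheet and path has load $O(1)$.

Let $\lambda_j$ be the load of the map of $G_j$. A unit cube meets $O(1)$ of the scaled cells. If it contains no vertex of a child, it therefore contains $O(N)$ vertices.

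If it contains a vertex of the child in $c$, it lies within $M\ell_{j-1}+1<\eta\ell_j$ of the center of $c$. It then meets no other child, no frame, no sphere, and no sheet of a satisfied equation. Apart from the child, it can meet only the connecting path and the $t$ violated sheets of $c$. Thus, for a constant $C$,

$$\lambda_j\le\max\{CN,\ \lambda_{j-1}+C(t+1)\}.$$

Since $\lambda_0=1$ and $k\le N$, we get $\lambda_k=O(N+kt)$. □

**Proof of Theorem 2(a).** Send each vertex of $G$ to the position of the vertex of $G_k$ that it came from. The load is still $\lambda=O(N+kt)$. Let $b=\lceil\lambda^{1/d}\rceil$. For each $p\in\mathbf Z^d$, assign the vertices in $p+[0,1)^d$ to distinct points of $bp+\{0,\dots,b-1\}^d$. Every edge now has length $O(b)$. □

### 5.2 From a layout to an assignment

A layout of $G$ gives a layout of $G_k$ if we keep one vertex from each replacing path. Edge lengths grow by at most a constant factor. So it suffices to consider a layout of $G_k$ with maximum edge length $D\ge1$. We may assume that

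$$D^d\le kN,\tag{4}$$

since otherwise every assignment violates at most $N<D^d/k$ equations.

Move each vertex by less than $1/8$ to a rational point, so that any $d+1$ vertices are affinely independent. This can be done greedily in polynomial time: try displacements of the form $(\theta,\theta^2,\dots,\theta^d)$, of which a hyperplane excludes at most $d$.

We can now decide which $d$-simplices contain a given probe, and so compute winding numbers of spheres around probes. For the analysis, move the vertices again, by less than $1/8$, to generic positions without changing any of these containments. Edges then have length at most $2D$, and distinct vertices are at least $1/2$ apart.

The decoding algorithm examines every copy of $G_j$ in $G_k$, for $1\le j\le k$, and every probe $q$ in that copy. For each cell $c$ it forms the assignment

$$x_{c,q}(y)=w(S_{c,y},q).$$

Call $q$ *good* for the copy if every anchor is 1 in at least one of these assignments. For each good probe, the algorithm applies property 4 of Lemma 1 to the list $(x_{c,q})_c$. It outputs the best assignment to $\Phi$ obtained in this way.

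**Lemma 6** *In any copy of $G_j$, $j\ge1$, choose an arbitrary probe from each child. Then one of the chosen probes is good for this copy.*

**Proof.** We verify the assumptions of Lemma 3 for the positions of the frames and the chosen probes.

Since $d\ge2$, a frame contains all the edges of $Q$, each subdivided $\ell_j$ times. By induction, every probe of $G_j$ is within $2(d+1)M\ell_j$ steps of the root. As $M\ell_{j-1}\le\ell_j$, the probe chosen in cell $c$ is within $O(\ell_j)$ steps of the lowest corner of $c$ in $T_1$.

Let $W_c$ be the union of the sheets in $c$ of the equations $a+a'=0$ from property 2 of Lemma 1. It contains the boundary of $c$ in every frame. A sheet has graph diameter $O(\ell_j)$, so $W_c$ has graph diameter $O(\ell_j\log N)$. Hence $W_c$ and the chosen probe are laid out in a set of diameter at most

$$r=C_3D\ell_j\log N,$$

for a constant $C_3$. This gives assumption 1.

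Suppose that a cube of side $r$ contains $\mu$ corners of $T_1$. These corners belong to at least $\mu/2^d$ cells. For each such cell, $W_c$ lies in the concentric cube of side $3r$, which holds $O(r^d)$ vertices. Each $W_c$ has at least $N-1$ sheets, each sheet has at least $\ell_j^d/d!$ vertices, and a vertex belongs to $O(1)$ sheets. So $\mu N\ell_j^d=O(r^d)$, and by (4),

$$\mu=O\left(\frac{D^d\log^dN}{N}\right)=O(k\log^dN).$$

None of these constants depends on $C_2$. We choose $C_2$ large enough that $\mu\le m$, which gives assumption 2. The conclusion of Lemma 3 says exactly that one of the chosen probes is good. □

In particular, the algorithm has an output. Let $t^*$ be the number of equations of $\Phi$ that it violates. Say that a sheet *covers* a probe if one of its $d$-simplices contains the probe in the layout.

**Lemma 7** *Every copy of $G_j$ has a probe that is covered by at least $jt^*$ sheets of that copy.*

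**Proof.** This is trivial for $j=0$. For $j\ge1$, choose in each child a probe covered by at least $(j-1)t^*$ sheets of that child. By Lemma 6, one of these probes, say $q$, is good.

By property 4 of Lemma 1 and the minimality of $t^*$, at least $t^*$ equations $e$ of $\Psi$ are violated by some $x_{c,q}$. Fix such an $e$ and $c$. View $Y_{c,e}$ as the sum of its $d$-simplices. Its boundary is the sum of the spheres of the variables of $e$, so

$$q\cdot Y_{c,e}=\sum_{y\in e}w(S_{c,y},q)=\sum_{y\in e}x_{c,q}(y)=1.$$

Thus $Y_{c,e}$ covers $q$. These $t^*$ sheets are distinct, and none belongs to a child. □

**Proof of Theorem 2(b).** By Lemma 7, some probe is covered by at least $kt^*$ sheets. Each of them has a vertex within $2D$ of the probe. There are $O(D^d)$ such vertices, and each belongs to $O(1)$ sheets. Hence $t^*=O(D^d/k)$. □

### 5.3 Hardness

**Proof of Theorem 1.** For (a), let $\Phi$ be a system as in Theorem 3(b), with $N$ large, and take $k=\lfloor\log N/\log\log N\rfloor$. Then $G$ has $n=N^{\Theta(1)}$ vertices, so $\log n/\log\log n=O(k)$. Some assignment violates $t\le N/\log N$ equations. Thus $kt\le N$, and $OPT(G)=O(N^{1/d})$.

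An algorithm with factor $\gamma(\log n/\log\log n)^{1/d}$ would return a layout with $D^d=O(\gamma^dkN)$. Theorem 2(b) turns it into an assignment that violates $O(\gamma^dN)$ equations. For small enough $\gamma$ this is at most $N/3$, and Theorem 3(b) gives $NP\subseteq BPP$.

For (b), suppose that a constant factor $R$ is achievable. Take a constant $k$, so that $G$ has polynomial size, and let $\epsilon=1/k$. If all but $\epsilon N$ equations can be satisfied, the same argument finds an assignment violating $O(R^dN/k)$ equations. For large $k$ this is at most $N/3$, which solves the NP-hard problem of Theorem 3(a). □

## 6 Further work and open questions

Theorem 1 also holds if the $n$ vertices must exactly fill a cube of side $n^{1/d}$. The layout of Section 5.1 lies in a cube of $NM^{O(k)}$ grid points, so we can pad $G$ with isolated vertices until it fills that cube. The theorem likewise applies to the bicriteria problem of [18]: the same lower bounds hold for the factor by which the prescribed maximum length is exceeded, however large the total length is allowed to be.

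The main open problem is the right exponent of $\log n$. In the plane, the present construction cannot pass $1/2$. By Theorem 2(a) it always has a layout with edges of length $O(\sqrt{kN})$, and $k=O(\log n)$.

The proof needs $d\ge2$, and gives nothing for bandwidth. It also gives nothing for total edge length, because it forces long edges near only one probe. Finally, the optimum of our instances grows polynomially with their size. Given a graph that has a layout in the plane with edges of constant length, can one find in polynomial time a layout whose edges have some larger constant length?
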